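\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,bbm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}

\begin{document}
\title{A First Order Proof of Convergence for the L2 regularized Policy Gradient Multi Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A first order proof for the regularized MAB}
\institute{}
\maketitle

\begin{abstract}
Ani\c{t}a and Turinici showed that the softmax policy gradient algorithm for the Multi Armed Bandit (MAB) converges in mean square when its $L2$ regularization coefficient exceeds the range of the mean rewards. Their proof rests on a computation and an estimation of the Hessian. We give a shorter, self-contained proof of the whole theorem in which no second derivative appears. When the gradients at two policies are compared along the logarithm of their ratio, two of the three resulting terms have a favorable sign and the third is a weighted sum of squares. The constants are explicit and the $O(1/t)$ rate follows as well.
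\end{abstract}

\section{Introduction}

The gradient bandit algorithm \cite[section 2.8]{sutton} is the most basic policy gradient method of Reinforcement Learning and a natural place to study the effect of regularization. We consider here its $L2$ regularized version for the Multi Armed Bandit (MAB). The main theorem of Ani\c{t}a and Turinici \cite[Proposition 1]{at24} states that, if the regularization coefficient is larger than the gap between the best and the worst mean rewards, then the optimum is unique and the iterates approach it in mean square. Our purpose is to give a simpler proof, with the same hypotheses and all the conclusions.

After a short account of related work, we set up the algorithm in section~\ref{sec:notations}. Section~\ref{sec:cv} contains the proofs of the theorem and of the convergence rate, and section~\ref{sec:conclusion} compares them with the original ones. The appendix, on which nothing else depends, shows that the argument also covers some non-concave objectives.

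\subsection{Brief literature review}

The analysis of softmax policy gradients usually starts from a bound on the Hessian of the expected reward. Mei et al.\ use such bounds for the exact gradient in \cite{mei20} and for the stochastic gradient without regularization in \cite{mei23}. Liu, Li and Wei \cite{liu24} avoid smoothness estimates, but work with exact gradients and no $L2$ term. For the $L2$ regularized problem, the proof in \cite{at24} deduces strong concavity from a Hessian bound and then follows the treatment of stochastic gradient descent in \cite{turinici}. The sequel \cite{at26} is devoted to a coefficient that decreases to zero. We know of no other proof of the theorem of \cite{at24}.

Two known facts are close to our main estimate, lemma~\ref{lemma:key}. First, Vaswani et al.\ \cite[section 5.2]{vaswani} bound the expected reward from below by its linearization minus a Kullback--Leibler divergence; logarithmic lower bounds of this kind go back to Dayan and Hinton \cite{dayan}. The first inequality in \eqref{eq:chain} is a symmetrized form of that bound, for one state and reversed rewards. Second, the remaining inequalities in \eqref{eq:chain} amount to the $1$-Lipschitz property of the softmax, for which see Gao and Pavel \cite{gao}. We assume neither fact. Our observation is that both come from one application of the scalar mean value theorem and that together they replace the entire second order analysis.

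The probabilistic steps are classical in stochastic approximation \cite{robbins} and we claim no novelty for them: the unbiased gradient is from \cite{sutton}, the recursion for $d_t-\epsilon$ is from \cite{turinici,at24}, and the induction giving the rate is the usual one, see e.g.\ \cite{bottou}. All are proved below.

\section{The $L2$ regularized softmax policy gradient for the Multi Armed Bandit}\label{sec:notations}

There are $k$ arms, and arm $a$ pays a random reward $R(a)$ of mean $q_*(a)$. As in \cite{at24}, the only hypothesis on the rewards is that, for some $C_m>0$,
\begin{equation}
\E[R(a)^2]\le C_m,\qquad a=1,\dots,k.
\label{eq:moment}
\end{equation}
We write $c_*:=\max_a q_*(a)-\min_a q_*(a)$ and use the Euclidean norm and scalar product of $\R^k$. Given $\gamma>0$, the policy and the objective associated with a preference vector $H\in\R^k$ are
\begin{equation}
\Pi_H(a):=\frac{e^{H(a)}}{\sum_b e^{H(b)}},\qquad
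\Lcal(H):=\langle q_*,\Pi_H\rangle-\frac{\gamma}{2}\|H\|^2.
\label{eq:objective}
\end{equation}

Fix a starting point $H_0$ (deterministic or square integrable) and deterministic time steps $\rho_t>0$. Let $\Fcal_t$ be generated by $H_0$ and by the arms $A_s$ and rewards $R_s$ with $s<t$. Given $\Fcal_t$, the arm $A_t$ has law $\Pi_{H_t}$; given $\Fcal_t$ and $A_t=a$, the reward $R_t$ has the law of $R(a)$. The baseline $\bar R_t$ is the average of $R_0,\dots,R_{t-1}$, with $\bar R_0=0$. The algorithm is $H_{t+1}=H_t+\rho_t g_t$, where
\begin{equation}
g_t:=u_t-\gamma H_t,\qquad
u_t(a):=(R_t-\bar R_t)\big(\one_{a=A_t}-\Pi_{H_t}(a)\big).
\label{eq:algorithm}
\end{equation}

\section{Theoretical convergence results}\label{sec:cv}

The quotient rule in \eqref{eq:objective} gives
\begin{equation}
\nabla\Lcal(H)=G(H)-\gamma H,\qquad
G(H)(a):=\Pi_H(a)\big(q_*(a)-\langle q_*,\Pi_H\rangle\big).
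\label{eq:G}
\end{equation}
The coordinates of $G(H)$ sum to zero, and $\|G(H)\|\le c_*\|\Pi_H\|\le c_*$. We begin with the two usual properties of the sampled gradient.

\begin{lemma}\label{lemma:noise}
Under hypothesis \eqref{eq:moment}, for all $t\ge0$:
\begin{equation}
\E[u_t\,|\,\Fcal_t]=G(H_t),\qquad \E[\|u_t\|^2]\le 8C_m.
\end{equation}
\end{lemma}
\begin{proof}
Given $\Fcal_t$, the variable $\one_{a=A_t}-\Pi_{H_t}(a)$ is centered and $\bar R_t$ is known, so the baseline drops out. The conditional means of $R_t\one_{a=A_t}$ and $R_t$ are $q_*(a)\Pi_{H_t}(a)$ and $\langle q_*,\Pi_{H_t}\rangle$, which gives the equality. Next, $\E[R_t^2]\le C_m$ for all $t$, hence $\E[\bar R_t^2]\le C_m$ by convexity and $\E[(R_t-\bar R_t)^2]\le4C_m$. Finally,
$\sum_a(\one_{a=A_t}-\Pi_{H_t}(a))^2\le1+\|\Pi_{H_t}\|^2\le2$.
\qed\end{proof}

\subsection{Fixed and vanishing time steps}

We can now state the theorem of \cite{at24}, with explicit constants.

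\begin{proposition}\label{prop:main}
Assume \eqref{eq:moment} and $\mu:=\gamma-c_*>0$. Then:
\begin{enumerate}
\item\label{item:unique} $\Lcal$ attains its maximum at exactly one point $H_*$.
\item\label{item:step} With $c_0:=24C_m+3c_*^2$ and $c_1:=3\gamma^2$, the error $d_t:=\E[\|H_t-H_*\|^2]$ satisfies, for all $t\ge0$,
\begin{equation}
d_{t+1}\le(1-2\mu\rho_t+c_1\rho_t^2)\,d_t+c_0\rho_t^2.
\label{eq:step}
\end{equation}
\item\label{item:fixed} Let $\epsilon>0$ and $\rho_\epsilon:=\mu\min\{1/c_1,\epsilon/c_0\}$. For any constant step $\rho_t=\rho<\rho_\epsilon$ we have $\limsup_{t\to\infty}d_t\le\epsilon$.
\item\label{item:vanishing} If $\rho_t\to0$ and $\sum_t\rho_t=\infty$, then $d_t\to0$.
\end{enumerate}
\end{proposition}

\begin{remark}
In \cite{at24}, inequality \eqref{eq:step} has $\mu$ in place of $2\mu$ and constants of the form $c_0=c_2+c_3\gamma^2$, $c_1=c_4\gamma^2$. Since $c_*<\gamma$, that version follows with $c_2=24C_m$ and $c_3=c_4=3$. The dependence on $C_m$ is left implicit in the statement of \cite{at24} but is unavoidable: if $H_0=0$ and every reward is $\pm\sqrt{C_m}$ with equal probabilities, then $q_*=0$, $d_0=0$ and $d_1=\rho_0^2C_m(1-1/k)$.
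\end{remark}

\begin{proof}
{\bf Item \ref{item:unique}}: The function $\Lcal$ is continuous and tends to $-\infty$ at infinity, so it has a maximizer $H_*$, at which $G(H_*)=\gamma H_*$. Thus $\nabla\Lcal(H)=G(H)-G(H_*)-\gamma(H-H_*)$, and lemma~\ref{lemma:key} below yields
\begin{equation}
\langle\nabla\Lcal(H),H-H_*\rangle\le-\mu\|H-H_*\|^2,\qquad H\in\R^k.
\label{eq:drift}
\end{equation}
In particular $\Lcal$ has no other critical point.

\noindent{\bf Item \ref{item:step}}: Write $g_t=u_t-G(H_*)-\gamma(H_t-H_*)$. By lemma~\ref{lemma:noise},
\[
\E[\|g_t\|^2]\le3(8C_m+c_*^2+\gamma^2d_t)=c_0+c_1d_t,
\]
so every $d_t$ is finite by induction. The same lemma gives $\E[g_t|\Fcal_t]=\nabla\Lcal(H_t)$, hence
\[
d_{t+1}=d_t+2\rho_t\,\E[\langle\nabla\Lcal(H_t),H_t-H_*\rangle]+\rho_t^2\,\E[\|g_t\|^2],
\]
and \eqref{eq:step} follows from \eqref{eq:drift}.

\noindent{\bf Items \ref{item:fixed} and \ref{item:vanishing}}: Fix $\epsilon>0$. In both cases $\sum_t\rho_t=\infty$ and $\rho_t\le\rho_\epsilon$ from some time $T$ on. For $t\ge T$ we have $c_1\rho_t\le\mu$ and $c_0\rho_t\le\mu\epsilon$, so \eqref{eq:step} gives
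\[
d_{t+1}-\epsilon\le(1-\mu\rho_t)(d_t-\epsilon).
\]
The factors $1-\mu\rho_t$ are positive because $\mu\rho_t\le\mu^2/c_1\le1/3$. Therefore
\[
d_t-\epsilon\le d_T\prod_{s=T}^{t-1}(1-\mu\rho_s)
\le d_T\,e^{-\mu\sum_{s=T}^{t-1}\rho_s}\xrightarrow[t\to\infty]{}0 .
\]
This proves item~\ref{item:fixed}, and also item~\ref{item:vanishing}, where $\epsilon$ is arbitrary.
\qed\end{proof}

It remains to prove the estimate that takes the place of the Hessian bound.

\begin{lemma}\label{lemma:key}
For all $H,H'\in\R^k$:
\begin{equation}
\langle G(H)-G(H'),H-H'\rangle\le c_*\|H-H'\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Adding a constant to $q_*$ changes neither $G$ nor $c_*$, so we may assume $0\le q_*(a)\le c_*$ for all $a$. Put $p=\Pi_H$, $p'=\Pi_{H'}$ and $w_a=\log p_a-\log p'_a$. By \eqref{eq:objective}, $H(a)-H'(a)=w_a+\lambda$ with $\lambda$ independent of $a$.

The mean value theorem for the exponential gives $p_a-p'_a=\theta_aw_a$ with $\theta_a$ between $p_a$ and $p'_a$. Hence $0<\theta_a\le1$ and, whatever the sign of $w_a$, we have $p'_aw_a\le\theta_aw_a\le p_aw_a$. Summing over $a$ and using $\sum_a(p_a-p'_a)=0$,
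\begin{equation}
\langle p',w\rangle\le\langle\theta,w\rangle=0\le\langle p,w\rangle.
\label{eq:signs}
\end{equation}
The coordinates of $G(H)-G(H')$ sum to zero, so in the scalar product we may replace $H-H'$ by $w$. By \eqref{eq:G},
\begin{align}
&\langle G(H)-G(H'),H-H'\rangle\nonumber\\
&\qquad=\sum_a q_*(a)\theta_aw_a^2-\langle q_*,p\rangle\langle p,w\rangle+\langle q_*,p'\rangle\langle p',w\rangle\nonumber\\
&\qquad\le c_*\sum_a\theta_aw_a^2\;\le\;c_*\sum_a\theta_a(w_a+\lambda)^2\;\le\;c_*\|H-H'\|^2.
\label{eq:chain}
\end{align}
The first inequality uses the signs in \eqref{eq:signs}, the second uses $\langle\theta,w\rangle=0$, and the third uses $\theta_a\le1$.
\qed\end{proof}

\subsection{Convergence rate for $\rho_t=\frac{\beta_1}{1+\beta_2t}$}

The rate obtained in \cite[Proposition 2]{at24} for large $\gamma$ follows from \eqref{eq:step} by induction.

\begin{proposition}\label{prop:rate}
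Let $\rho_t=\beta_1/(1+\beta_2t)$ with $\beta_1,\beta_2>0$. If \eqref{eq:moment} holds and $\mu>\beta:=\beta_2/\beta_1$, then $d_t=O(1/t)$.
\end{proposition}
\begin{proof}
Choose $T$ with $c_1\rho_T\le\mu$ and set $K=\max\{d_T/\rho_T,\,c_0/(\mu-\beta)\}$. The bound $d_t\le K\rho_t$ holds for $t=T$. If it holds for some $t\ge T$, then \eqref{eq:step} and $\mu\rho_t\le1/3$ give
\[
d_{t+1}\le(1-\mu\rho_t)K\rho_t+(\mu-\beta)K\rho_t^2
=K\rho_t(1-\beta\rho_t)\le\frac{K\rho_t}{1+\beta\rho_t}=K\rho_{t+1}.
\]
So it holds for all $t\ge T$.
\qed\end{proof}

\section{Summary and discussion}\label{sec:conclusion}

We proved both convergence results of \cite{at24} under their original hypotheses. The main simplification is in the deterministic part. The original argument computes the second derivatives of the softmax, assembles the Hessian as a quadratic form, and bounds its two parts separately, one of them through an auxiliary lemma. It then applies Taylor's formula twice, for the existence of the optimum and for the drift towards it. Here these steps are replaced by the two displays \eqref{eq:signs} and \eqref{eq:chain}, and the single inequality \eqref{eq:drift} supplies both uniqueness and the drift. A smaller saving is that one iteration handles fixed and vanishing time steps together.

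The Hessian computation could also be shortened by the classical cumulant formulas for exponential families. That route still needs a second differentiation and an integration along a segment, and a global Hessian bound yields \eqref{eq:drift} only when $\Lcal$ is concave. Inequality \eqref{eq:chain} involves only the two policies being compared, and the appendix shows that it has no such limitation. We do not address arbitrarily small $\gamma$ for a fixed number of arms; see \cite{at26} for vanishing regularization.

\appendix
\section{Further comments on the size of $\gamma$}

The last step of \eqref{eq:chain} used only $\theta_a\le1$. For $H'=H_*$ a better bound is available, and it weakens the hypothesis $\gamma>c_*$ as soon as $k\ge4$.

\begin{proposition}\label{prop:logk}
Assume $\gamma\log k>5c_*/4$ and put $\ell:=\log k-c_*/(4\gamma)$. Then propositions~\ref{prop:main} and~\ref{prop:rate} hold with $\mu$ replaced by the positive number $\gamma-c_*/\ell$.
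\end{proposition}
\begin{proof}
The assumption reads $\gamma\ell>c_*$, so $\ell>0$ and the new $\mu$ lies in $(0,\gamma]$. The proofs of the two propositions use no other property of $\mu$ except \eqref{eq:drift}, which we now check for an arbitrary maximizer $H_*$.

By \eqref{eq:G}, $G(H)(a)\le c_*\Pi_H(a)(1-\Pi_H(a))\le c_*/4$. Thus the coordinates of $H_*=G(H_*)/\gamma$ are at most $c_*/(4\gamma)$. They sum to zero, so $\sum_be^{H_*(b)}\ge k$ and $\Pi_{H_*}(a)\le e^{-\ell}$. In the proof of lemma~\ref{lemma:key} with $H'=H_*$ we therefore have
\[
\theta_a=\int_0^1p_a^{1-s}(p'_a)^s\,ds\le\int_0^1e^{-s\ell}\,ds\le\frac1\ell .
\]
The last member of \eqref{eq:chain} improves to $(c_*/\ell)\|H-H_*\|^2$, which gives \eqref{eq:drift}.
\qed\end{proof}

\begin{remark}
Let $c_*>0$, let arm $1$ be a best arm and arm $2$ a worst one, and denote $\sigma(x)=1/(1+e^{-x})$. As $M\to\infty$, the second derivative of $x\mapsto\Lcal(x/2,-x/2,-M,\dots,-M)$ tends to $c_*\sigma''(x)-\gamma/2$. Since $\max\sigma''=1/(6\sqrt3)$, the function $\Lcal$ is not concave when $\gamma<c_*/(3\sqrt3)$. For $k\ge700$ we have $5/(4\log k)<1/(3\sqrt3)$, so proposition~\ref{prop:logk} covers some of these values of $\gamma$.
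\end{remark}

\begin{thebibliography}{99}

\bibitem{at24}
Ani\c{t}a, \c{S}.-L., Turinici, G.: Convergence of a L2 regularized policy gradient algorithm for the Multi Armed Bandit. arXiv:2402.06388 (2024)

\bibitem{at26}
Ani\c{t}a, \c{S}.-L., Turinici, G.: Vanishing L2 regularization for the softmax Multi Armed Bandit. arXiv:2605.03752 (2026)

\bibitem{bottou}
Bottou, L., Curtis, F.E., Nocedal, J.: Optimization methods for large-scale machine learning. SIAM Review \textbf{60}(2), 223--311 (2018)

\bibitem{dayan}
Dayan, P., Hinton, G.E.: Using expectation-maximization for reinforcement learning. Neural Computation \textbf{9}(2), 271--278 (1997)

\bibitem{gao}
Gao, B., Pavel, L.: On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805 (2017)

\bibitem{liu24}
Liu, J., Li, W., Wei, K.: Elementary analysis of policy gradient methods. arXiv:2404.03372 (2024)

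\bibitem{mei20}
Mei, J., Xiao, C., Szepesv\'ari, C., Schuurmans, D.: On the global convergence rates of softmax policy gradient methods. In: ICML (2020). arXiv:2005.06392

\bibitem{mei23}
Mei, J., Zhong, Z., Dai, B., Agarwal, A., Szepesv\'ari, C., Schuurmans, D.: Stochastic gradient succeeds for bandits. In: ICML (2023). arXiv:2402.17235

\bibitem{robbins}
Robbins, H., Monro, S.: A stochastic approximation method. Annals of Mathematical Statistics \textbf{22}(3), 400--407 (1951)

\bibitem{sutton}
Sutton, R.S., Barto, A.G.: Reinforcement Learning: An Introduction, 2nd edn. MIT Press (2018)

\bibitem{turinici}
Turinici, G.: The convergence of the Stochastic Gradient Descent (SGD): a self-contained proof. arXiv:2103.14350

\bibitem{vaswani}
Vaswani, S., Bachem, O., Totaro, S., M\"uller, R., Garg, S., Geist, M., Machado, M.C., Castro, P.S., Le~Roux, N.: A general class of surrogate functions for stable and efficient reinforcement learning. In: AISTATS (2022). arXiv:2108.05828

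\end{thebibliography}
\end{document}
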